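# Zeroth-Order Decentralized SGD Generalizes on Smooth Convex Losses at Learning Rates Set by the Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) methods are used to train very large models by making many passes over small datasets. The existing stability analysis of zeroth-order decentralized SGD (ZO-DSGD) on convex losses does not reach this regime, since it needs a learning rate inversely proportional to the number of parameters $d$. We prove a generalization theorem in which the learning rate is governed by the *intrinsic dimension* $k\le d$: the dimension at which a random subspace through the initial point is likely to contain an $\varepsilon$-optimal model. The losses need only be convex, Lipschitz and smooth. The data may be heterogeneous, and the doubly stochastic topology may change over time, provided it has a finite mixing time. With the Lipschitz constant, smoothness and initial distance of constant order, and a small finite-difference radius, $O(\varepsilon^{-2})$ samples in total give the time-averaged model of every client expected generalization error and excess risk $O(\varepsilon)$. This sample size depends on neither $d$, nor $k$, nor the topology. The algorithm uses $\widetilde O(k\varepsilon^{-2})$ function values, plus network terms of lower order in $1/\varepsilon$. The sample size and the leading query term are optimal among all zeroth-order algorithms, the latter up to logarithms, when $k$ is at least logarithmic in $1/\varepsilon$.

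## Introduction

Zeroth-order optimization replaces gradients by finite differences along random directions. It has been used to fine-tune models with billions of parameters on about a thousand examples (Malladi et al. 2023). Such runs make far fewer queries than there are parameters, and far more queries than there are examples.

Two errors must be controlled to explain their success. For the optimization error, the dimension can be replaced by the effective rank or trace of the Hessian in several settings (Malladi et al. 2023; Yue et al. 2023). One motivation for these assumptions is that training often succeeds inside a random subspace of modest dimension (Li et al. 2018; Aghajanyan, Gupta, and Zettlemoyer 2021).

For the generalization error, the main tool is algorithmic stability (Hardt, Recht, and Singer 2016; Nikolakakis et al. 2022; Liu et al. 2024). Hu et al. (2025) analyze ZO-DSGD with $m$ clients, $n$ samples per client, $K$ directions per step and $T$ rounds. For convex, $1$-Lipschitz, $\beta$-smooth losses, they bound the generalization error by

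$$\frac{3\Gamma\eta T}{mn}\quad\text{when}\quad \eta\le\frac{2}{\beta\Gamma^2},\qquad \Gamma^2=\frac{K+d-1}{K}.$$

Take $K=1$ and the horizon $\eta T=1/\varepsilon$ of convex optimization. Their result then certifies error $\varepsilon$ only with $\Omega(\sqrt d/\varepsilon^2)$ samples and $\Omega(\beta d/\varepsilon)$ rounds.

A small intrinsic dimension does not obviously help. Runs on neighboring datasets still separate by a Euclidean distance that grows with $d$ (Remark 3). Uniform convergence does not give the right sample size either, since it can require $\Omega(k)$ samples for smooth convex losses of $k$ variables (Feldman 2016). We therefore ask: **can ZO-DSGD run at the speed of the intrinsic dimension, reuse its data for many epochs, and still need no more samples than first-order SGD?**

For convex, Lipschitz and smooth losses the answer is yes. Our contributions are the following.

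- We bound the generalization error and excess risk of the time-averaged consensus and local models, for changing topologies with a finite mixing time (Theorem 6). The update rule is unmodified, and nothing is assumed about the Hessian spectrum. The ambient dimension enters only through a logarithm and the finite-difference radius.
- We give a stability argument that allows the two runs to be far apart (Lemma 5). It measures the zeroth-order noise in a seminorm built from sublevel sets of the losses.
- We show that the sample size and the leading query term are essentially optimal for constant smoothness, even among centralized algorithms that reuse samples adaptively (Theorem 8).

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{L^q}$ for the $L^q$ norm of a random variable, and $G$ for a standard Gaussian vector in $\mathbb R^d$. The letter $C$ denotes an absolute constant that may change between occurrences. The symbol $\widetilde O$ hides logarithms of all parameters, including $d$.

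## Preliminaries

### Distributed Learning with Heterogeneous Data

Client $i\in[m]$ holds $S_i=\{z_{ij}\}_{j=1}^n$, drawn from its own distribution $\mathcal D_i$. All $N=mn$ samples are independent, and $S$ is the whole dataset. The population and empirical risks on $\mathbb R^d$ are

$$F(x)=\frac1m\sum_i\mathbb E_{z\sim\mathcal D_i}f(x;z),\qquad F_S(x)=\frac1N\sum_{i,j}f(x;z_{ij}).$$

We assume that $F$ is finite and $F^*=\inf F>-\infty$. For an output $\hat x$, the generalization error is $|\mathbb E[F(\hat x)-F_S(\hat x)]|$ and the excess risk is $\mathbb EF(\hat x)-F^*$.

### Decentralized Learning with Zeroth-order Oracles

**Algorithm 1 (ZO-DSGD).** Start from $x_i^0=0$. In round $t=0,\dots,T-1$, each client $i$ performs three steps.

1. Draw $z_i^t$ uniformly from $S_i$, and $v_{i,1}^t,\dots,v_{i,K}^t$ uniformly from $\sqrt d\,\mathbb S^{d-1}$, all independently.
2. Compute $\displaystyle \hat g_i^t=\frac1K\sum_{r=1}^K\frac{f(x_i^t+\mu v_{i,r}^t;z_i^t)-f(x_i^t;z_i^t)}{\mu}\,v_{i,r}^t$.
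3. Set $x_i^{t+1}=\sum_jW_{ij}^t\,(x_j^t-\eta\hat g_j^t)$.

We write $W^{t-1:s}=W^{t-1}\cdots W^s$.

### Assumptions and Definitions

Fix $\varepsilon\in(0,1]$ and let $\mathcal C=\{x:F(x)\le F^*+\varepsilon\}$.

**Assumption 1 (Losses and scale).** *Every $f(\cdot;z)$ is convex, $1$-Lipschitz and $\beta$-smooth, with $\beta\ge1$. Moreover, $\frac12\le\operatorname{dist}(0,\mathcal C)\le1$.*

**Remark 1.** The numerical values only fix units. Suppose the losses are $L$-Lipschitz and the distance lies in $[B/2,B]$. Passing to $f(Bx;z)/(LB)$ replaces $\varepsilon$ by $\varepsilon/(LB)$ and $\beta$ by $\max\{1,\beta B/L\}$.

**Assumption 2 (Changing topology).** *The matrices $W^t$ are deterministic and doubly stochastic. For some integer $\chi\ge1$ and all $t,i$,*

$$\sum_j\left|W_{ij}^{t+\chi-1:t}-\tfrac1m\right|\le\tfrac12 .$$

**Remark 2.** Individual matrices need not be symmetric or connected. Local SGD with full averaging every $\chi$ rounds is an example.

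**Definition 1 (Intrinsic dimension).** *The intrinsic dimension $k$ is the least integer such that a uniformly random $k$-dimensional subspace of $\mathbb R^d$ meets $\mathcal C$ with probability at least $1/2$.*

This is the notion of Li et al. (2018), in the form given by Larsen et al. (2022), applied to the population risk. Under Assumption 1 we always have $1\le k\le d$. A bounded Hessian trace is one way for $k$ to be small.

**Lemma 1 (Hessian trace).** *Suppose $F$ is convex, Lipschitz and $C^2$, satisfies $\operatorname{tr}\nabla^2F\le\tau$, and has a minimizer of norm at most $R$. Then $k\le\lceil4\tau R^2/\varepsilon\rceil$.*

**Assumption 3 (Parameters).** *Let $\ell=\log(2dNT)$ and let $C_0$ be a sufficiently large absolute constant. We take*

$$N\ge\frac1{\varepsilon^2}+\frac\beta\varepsilon,\qquad \eta=\frac1{\varepsilon T},\qquad 0<\mu\le\frac{\varepsilon^2}{\beta^2d^{3/2}},$$

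$$T\ge C_0\left[\frac{\beta^2(k/K+\ell)}{m\varepsilon^2}+\frac{\chi\sqrt\beta}{\varepsilon^{3/2}}+m(\chi+\ell)\Big(m+\frac\beta\varepsilon\Big)\right].\tag{1}$$

## Generalization Error for Consensus and Local Models

Assumptions 1–3 are in force throughout this section. All proofs are in the Appendix.

### Stability Analysis

**Remark 3.** Euclidean stability cannot be independent of $d$. Take $f(x;z)=zx_1$, where $x_1$ is the first coordinate, and change one sample from $0$ to $1$. Since $\mathbb E\|(vv^\top-I)g\|^2=(d-1)\|g\|^2$, the two final consensus models have mean squared distance at least $(d-1)\eta^2T/(m^2nK)$ under shared randomness.

We therefore measure the noise in a different geometry. Let $u$ minimize $F(x)+\varepsilon\|x\|^2$. Comparison with the point of $\mathcal C$ nearest to the origin gives

$$F(u)\le F^*+2\varepsilon,\qquad\|u\|\le\tfrac32,\qquad\|\nabla F(u)\|\le3\varepsilon.\tag{2}$$

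Define $D_z(x)=f(u+x;z)-f(u;z)-\langle\nabla f(u;z),x\rangle$. This function is convex, nonnegative and $\beta$-smooth, and

$$\|\nabla D_z\|\le2,\qquad\|\nabla D_z\|^2\le2\beta D_z.\tag{3}$$

**Lemma 2 (Seminorms from the intrinsic dimension).** *There are weights $\omega_z\ge0$, with $\frac1m\sum_i\mathbb E_{z\sim\mathcal D_i}\omega_z\le11\varepsilon$, for which the following holds. Given a finite sum $\Phi=\sum c_zD_z$ with $c_z\ge0$, put*

$$s_\Phi(h)=\sup\Big\{\langle h,x\rangle:\Phi(x)\le4\sum c_z\omega_z\Big\},\qquad |h|_\Phi=\|h\|+s_\Phi(h),$$

$$p_\Phi(x)=\sup_{|h|_\Phi\le1}|\langle h,x\rangle|.$$

*Then $p_\Phi$ is a seminorm, $p_\Phi\le\|\cdot\|$, and $\mathbb Ep_\Phi(G)\le C\sqrt k$.*

Fix $S$ and index its samples by $a=(i,j)$. Write $D_a$, $\omega_a$ and $|\cdot|_a$ for the objects attached to $z_a$. From now on, set

$$\mathcal R_0=\{a:\omega_a\le N\varepsilon\},\qquad\Phi=\frac1N\sum_{a\in\mathcal R_0}D_a,\qquad\bar\omega=\frac1N\sum_{a\in\mathcal R_0}\omega_a,\qquad o=N-|\mathcal R_0|+1,$$

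$$p=\max\Big\{p_\Phi,\max_ap_{D_a}\Big\},\qquad A=1+\frac{\bar\omega}{\varepsilon}+\frac{\|\nabla F_S(u)\|^2}{\varepsilon^2}+o^2.$$

Thus $|\langle h,x\rangle|\le|h|_\Phi\,p(x)$ whenever $|h|_\Phi$ is finite, and likewise for every $|h|_a$. The number $A$ depends only on $S$, and we will show that $\mathbb EA^2\le C$.

**Lemma 3 (Zeroth-order noise).** *Let $(v_j)$ be a finite sequence adapted to a filtration $(\mathcal F_j)$, with $v_j$ uniform on $\sqrt d\,\mathbb S^{d-1}$ and independent of $\mathcal F_{j-1}$. Let $a_j$ be bounded $\mathcal F_{j-1}$-measurable vectors, and let $M=\sum_j(v_jv_j^\top-I)a_j$. For a fixed seminorm $p$, put $\gamma_q=\|p(G)\|_{L^{2q}}$.*

- *(a) We have $\mathbb Ep(M)^2\le C\gamma_2^2\,\mathbb E\sum_j\|a_j\|^2$.*
- *(b) If $\|a_j\|\le\alpha_j$ for constants $\alpha_j$, then $\|p(M)\|_{L^q}^2\le C\gamma_q^2\big(\sum_j\alpha_j^2+q\max_j\alpha_j^2\big)$ for all $q\ge2$.*

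Write $\hat g_i^t=g_i^t+\xi_i^t+b_i^t$, where

$$g_i^t=\nabla f(x_i^t;z_i^t),\qquad\xi_i^t=\frac1K\sum_r\big(v_{i,r}^t(v_{i,r}^t)^\top-I\big)g_i^t,$$

and $b_i^t$ is the finite-difference error. With $P^{t,s}=W^{t-1:s}-\frac1m\mathbf 1\mathbf 1^\top$, unrolling the algorithm gives

$$x_i^t-u=y^t+M^t+e_i^t+\zeta_i^t,\tag{4}$$

$$y^t=-u-\frac\eta m\sum_{s<t}\sum_j(g_j^s+b_j^s),\qquad M^t=-\frac\eta m\sum_{s<t}\sum_j\xi_j^s,$$

$$e_i^t=-\eta\sum_{s<t}\sum_jP_{ij}^{t,s}(g_j^s+b_j^s),\qquad\zeta_i^t=-\eta\sum_{s<t}\sum_jP_{ij}^{t,s}\xi_j^s.$$

Put $\lambda=\varepsilon/\beta$ and $\theta=c_1\sqrt\lambda$, where $c_1\le1/8$ is a small absolute constant.

**Lemma 4 (One trajectory).** *Let $\mathcal R\subseteq\mathcal R_0$ with $|\mathcal R_0\setminus\mathcal R|\le1$. Run Algorithm 1 on any dataset that agrees with $S$ on $\mathcal R$. For $a=(i,j)$, let $h_a^t=\nabla D_a(x_i^t-u)$, and define*

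$$w^t=\frac\eta N\sum_{s<t}\sum_{a\in\mathcal R}h_a^s,\qquad\Lambda^t=\frac\eta N\sum_{s<t}\sum_{a=(i,j)\in\mathcal R}D_a(x_i^s-u).$$

*With probability at least $1-e^{-10\ell}$, for all $t\le T$ and all $i$,*

$$p(M^t)\le\tfrac18,\qquad p(\zeta_i^t)\le\theta,\qquad\|e_i^t\|\le\theta,\qquad\|y^t\|^2+|w^t|_\Phi+\Lambda^t\le CA.$$

**Lemma 5 (Stability in two norms).** *Let $S'$ differ from $S$ in at most one sample. Run Algorithm 1 on both with the same indices and directions, and mark the second run by primes. For all $t\le T$, with expectation over the algorithm only,*

$$\mathbb E\|y^t-y'^t\|^2\le CA^2\lambda,\qquad\mathbb E\,p(M^t-M'^t)^2\le CA^2\lambda^2.$$

**Remark 4.** The step-size condition of Hu et al. (2025) lets co-coercivity absorb the Euclidean variance of each step, which is proportional to $d$. We instead pair the accumulated noise difference with the accumulated gradients $w^t$ and $w'^t$. By Lemmas 2 and 4, these lie with high probability in a set of Gaussian width $O(A\sqrt k)$.

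The resulting distance between $y^t$ and $y'^t$ is of order $\sqrt\varepsilon$, which is too large for the usual Lipschitz argument. It suffices because $D_z$ has no linear part, so that by (3) only the squared distance enters.

### Generalization Error Bounds

**Theorem 6 (Convex case).** *Suppose Assumptions 1–3 hold. Let $\hat x$ be the time average $\frac1T\sum_{t<T}x_i^t$ of any fixed client $i$, or the mean of these averages over all clients. Then*

$$\big|\mathbb E[F(\hat x)-F_S(\hat x)]\big|\le C\varepsilon,\qquad\mathbb EF(\hat x)-F^*\le C\varepsilon.$$

*The same bounds hold for the local or consensus model at a uniformly random round $t<T$.*

**Remark 5.** Suppose $K=1$, $\beta=O(1)$, $k\ge\ell$, and the first term of (1) dominates. The learning rate can then be as large as $\eta\asymp m\varepsilon/k$. With $N\asymp\varepsilon^{-2}$, each sample is visited about $k$ times, and $k$ may be far larger than $N$. Every client obtains a model that is accurate for the global risk, however different the distributions $\mathcal D_i$ are.

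Taking the least admissible $T$ and applying Lemma 1 gives the following.

**Corollary 7.** *Under Assumptions 1 and 2, ZO-DSGD with $K=1$ attains the bounds of Theorem 6 from any $N\ge\varepsilon^{-2}+\beta\varepsilon^{-1}$ samples, using*

$$\widetilde O\left(\frac{\beta^2k}{\varepsilon^2}+\frac{m\chi\sqrt\beta}{\varepsilon^{3/2}}+m^2\chi\Big(m+\frac\beta\varepsilon\Big)\right)$$

*function values in total. Under the conditions of Lemma 1, $k$ may be replaced by $\lceil4\tau R^2/\varepsilon\rceil$.*

**Remark 6.** Logistic regression with features of norm at most one has $\tau\le1/4$ in every dimension. If its risk has a minimizer of norm $O(1)$, the leading term is $\widetilde O(\varepsilon^{-3})$.

## Lower Bound for Zeroth-order Learning

**Theorem 8 (Samples and queries).** *Let $8\varepsilon\le\alpha\le1/8$ and $C\log(1/\alpha)\le k\le d$. Consider any randomized algorithm that adaptively observes at most $Q$ exact values $f(x;z)$, where $z$ ranges over $N$ i.i.d. samples. If*

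$$\min\{Q,kN\}\le\frac{k}{64\alpha^2},$$

*then its excess risk is at least $\alpha/16$ on some problem that satisfies Assumption 1 with $\beta=1$ and has intrinsic dimension at most $k$.*

**Remark 7.** For small $\varepsilon$, take $\alpha$ to be a large constant multiple of $\varepsilon$. The accuracy of Theorem 6 then requires $N=\Omega(\varepsilon^{-2})$ and $Q=\Omega(k\varepsilon^{-2})$, even with identical clients and free communication. The proof is an Assouad argument in the manner of Duchi et al. (2015), written to allow adaptive reuse of samples.

## Related Work

| Algorithm | Reference | Learning rate | Total samples |
|---|---|---|---|
| SGD | Hardt, Recht, and Singer (2016) | $O(1)$ | $\varepsilon^{-2}$ |
| DSGD | Richards and Rebeschini (2020) | $O(1)$ | $\varepsilon^{-2}$ |
| ZO-DSGD | Hu et al. (2025) | $O(1/d)$ | $\sqrt d\,\varepsilon^{-2}$ |
| ZO-DSGD | Theorem 6 | up to $m\varepsilon/k$, ignoring logarithms | $\varepsilon^{-2}$ |

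Table 1: Conditions for generalization error $O(\varepsilon)$ on convex losses, with $\eta T=1/\varepsilon$, $K=1$ and $\beta=O(1)$. The last row concerns averaged iterates and assumes that the first term of (1) dominates. The other rows cover the last iterate and need no mixing.

Nikolakakis et al. (2022) and Liu et al. (2024) prove stability bounds for centralized ZO-SGD with decaying learning rates. Park et al. (2025) use perturbations of stable rank $s$ and rates $O(1/t)$. Their bound depends on $s$, which equals $d$ for isotropic directions. Malladi et al. (2023) and Yue et al. (2023) treat optimization under Hessian conditions, and do not bound the gap between training and test risk. Larsen et al. (2022) relate the intrinsic dimension to Gaussian width through Gordon's theorem, and Lemma 2 starts from that connection.

Our proof also borrows three techniques. Co-coercivity was used for stability by Hardt, Recht, and Singer (2016). The combination of squared on-average stability with inequality (3) follows Lei and Ying (2020). Subtracting accumulated noise from the iterate is a form of perturbed iterate analysis (Mania et al. 2017). We are not aware of an earlier generalization bound for multi-pass zeroth-order methods in terms of the random-subspace intrinsic dimension.

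## Conclusion and Limitations

On smooth convex Lipschitz losses, ZO-DSGD attains the optimal sample complexity of first-order SGD at a learning rate set by the intrinsic dimension. The intrinsic dimension and the topology affect the number of rounds, but not the number of samples.

The theorem holds in expectation for averaged or randomly chosen iterates. It does not cover the last iterate, nonsmooth losses or nonconvex losses. It requires a finite mixing time and, like the result of Hu et al. (2025), a finite-difference radius polynomially small in $d$. Tuning requires an upper bound on $k$ and the initial distance within a factor of two. We have not shown that the factor $\beta^2$ or the network terms in (1) are necessary.

## Appendix

We use three standard Gaussian facts.

**(G1)** A $1$-Lipschitz function of a standard Gaussian vector is $1$-sub-Gaussian about its mean and has variance at most one. In particular, if it is at most $b$ with probability at least $1/4$, then its mean is at most $b+2$.

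**(G2)** (Gordon 1988.) Let $X$ be a $d\times k$ standard Gaussian matrix, and let $\Theta\subseteq\mathbb S^{d-1}$ be closed and nonempty. Then

$$\mathbb E\min_{\|x\|=1}\max_{h\in\Theta}\langle h,Xx\rangle\ge\mathbb E\max_{h\in\Theta}\langle h,G\rangle-\sqrt k.$$

**(G3)** If $G$ and $\widetilde G$ are independent standard Gaussian vectors, so are $U=(G+\widetilde G)/\sqrt2$ and $V=(G-\widetilde G)/\sqrt2$. Moreover, $GG^\top-I=\mathbb E[UV^\top+VU^\top\mid G]$.

### Proof of Lemma 1

Let $x^*$ be the minimizer and $r=\lceil4\tau R^2/\varepsilon\rceil$. We may assume $1\le r\le d$. The point $x=\frac1r\sum_{j\le r}G_jG_j^\top x^*$ lies in the span of $r$ independent Gaussian vectors. By (G3), Jensen's inequality and the symmetry between $U$ and $V$,

$$\mathbb EF(x)\le\mathbb EF\Big(x^*+\frac2r\sum_j\langle V_j,x^*\rangle U_j\Big).$$

Given the $V_j$, the perturbation has law $\mathcal N(0,\sigma^2I)$, and $\mathbb E\sigma^2\le4R^2/r$. Itô's formula gives $\mathbb EF(x^*+\sigma G)\le F^*+\tau\sigma^2/2$ for each fixed $\sigma$. Hence $\mathbb EF(x)-F^*\le\varepsilon/2$, and $x\in\mathcal C$ with probability at least $1/2$. ∎

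### Proof of Lemma 2

*Step 1: the polar cone is narrow.* Let $\mathcal K=\{h:\langle h,x\rangle\le0\text{ for all }x\in\mathcal C\}$. Let $\bar c$ be the projection of $0$ onto $\mathcal C$, and let $h_0=-\bar c/\|\bar c\|$. Then $\langle h_0,x\rangle\le-1/2$ on $\mathcal C$, so $h_0\in\mathcal K$.

Put $\phi(x)=\max_{h\in\mathcal K\cap\mathbb S^{d-1}}\langle h,x\rangle$. If the range of $X$ meets $\mathcal C$, then $\min_{\|x\|=1}\phi(Xx)\le0$. This happens with probability at least $1/2$, so (G1) and (G2) give $\mathbb E\phi(G)\le\sqrt k+2$.

Consequently $\Psi=\phi(G)_++|\langle h_0,G\rangle|$ has mean at most $\sqrt k+4\le5\sqrt k$. The event $\mathcal G=\{\Psi\le10\sqrt k\}$ thus has probability at least $1/2$.

*Step 2: a scaled Gaussian vector is close to $\mathcal C$.* Let $\sigma=1/(20\sqrt k)$. Take $\|h\|\le1$ such that $s=\sup_{x\in\mathcal C}\langle h,x\rangle$ is finite. Then $s\ge-1$ and $h+2s_+h_0\in\mathcal K$. Hence $\langle h,G\rangle\le(1+2s_+)\Psi$, and on $\mathcal G$,

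$$\langle h,\sigma G\rangle-s\le\tfrac12+s_+-s\le\tfrac32.$$

The supremum of the left side over such $h$ is $\operatorname{dist}(\sigma G,\mathcal C)$. Therefore $Y=\Pi_{\mathcal C}(\sigma G)-u$ satisfies $\|Y-\sigma G\|\le3$ on $\mathcal G$.

*Step 3: the weights.* Define $\omega_z=\mathbb E[D_z(Y)\mathbf 1_{\mathcal G}]$. By (2), their population average is

$$\mathbb E\big[(F(u+Y)-F(u)-\langle\nabla F(u),Y\rangle)\mathbf 1_{\mathcal G}\big]\le\varepsilon+3\varepsilon(3+\sigma)\le11\varepsilon.$$

Since $\Phi(0)=0$, we have $s_\Phi\ge0$. Thus $p_\Phi$ is a seminorm bounded by $\|\cdot\|$.

By Markov's inequality, with probability at least $1/4$ both $\mathcal G$ and $\Phi(Y)\le4\sum c_z\omega_z$ hold. In that case $\langle h,\sigma G\rangle\le s_\Phi(h)+3\|h\|$ for all $h$. By (G1),

$$\mathbb E\sup_{|h|_\Phi\le1}\langle h,G\rangle\le60\sqrt k+2.$$

This supremum is nonnegative, so adding the same bound for $-G$ proves the lemma. ∎

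### Proof of Lemma 3

Enlarge the probability space by independent radii $R_j$, with $dR_j^2$ chi-squared with $d$ degrees of freedom. Then $G_j=R_jv_j$ is standard Gaussian. Form $U_j,V_j$ as in (G3). Since $\mathbb ER_j^2=1$, the vector $M$ is the conditional expectation, given the original variables, of

$$\sum_j\langle V_j,a_j\rangle U_j+\sum_j\langle U_j,a_j\rangle V_j.$$

By Jensen's inequality it suffices to bound each sum. We treat the first, and the second is handled identically.

The vector $U_j$ is independent of the past and of $V_j$. Realize it as the increment of a Brownian motion on $[j-1,j]$, revealing $a_j$ and $V_j$ at time $j-1$. The sum becomes a stochastic integral with a scalar integrand. A continuous local martingale started at zero whose covariation matrix is a scalar process times $I$ is a time-changed Brownian motion (Kallenberg 2002, Chapter 18). So the sum equals $\mathsf B_\tau$, for a $d$-dimensional Brownian motion $\mathsf B$ and the stopping time $\tau=\sum_j\langle V_j,a_j\rangle^2$. We claim that

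$$\|p(\mathsf B_\tau)\|_{L^q}\le C\gamma_q\|\sqrt\tau\|_{L^q}.\tag{5}$$

Fix $t_0>0$. Let $t_j=16^jt_0$ for $j\ge0$, let $t_{-1}=0$, and put $\Delta_j=\mathsf B_{t_j}-\mathsf B_{t_{j-1}}$. Let $\nu$ be the least $j\ge0$ with $\tau\le t_j$, and set $\pi_j=t_j^{q/2}\,\mathbb P(\nu\ge j)$. The event $\{\nu\ge j\}$ is independent of $\Delta_j$. For $r\ge0$, Cauchy–Schwarz gives

$$\mathbb E\big[p(\Delta_j)^q\mathbf 1_{\nu=j+r}\big]\le\gamma_q^q\,t_j^{q/2}\sqrt{\mathbb P(\nu\ge j)\,\mathbb P(\nu\ge j+r)}=\gamma_q^q\,2^{-rq}\sqrt{\pi_j\pi_{j+r}}.$$

Also $\sum_j\sqrt{\pi_j\pi_{j+r}}\le\sum_j\pi_j\le2\,\mathbb Et_\nu^{q/2}$. Sum over $j$, and apply Minkowski's inequality to $\mathsf B_{t_\nu}=\sum_{r\le\nu}\Delta_{\nu-r}$. This gives

$$\|p(\mathsf B_{t_\nu})\|_{L^q}\le4\gamma_q\|\sqrt{t_\nu}\|_{L^q}.$$

We have $\tau\le t_\nu\le t_0+16\tau$, and $\tau$ has finite moments of all orders. Optional stopping and Jensen's inequality, followed by $t_0\to0$, prove (5).

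Part (a) follows from $\mathbb E\tau=\mathbb E\sum\|a_j\|^2$. For part (b), $\tau\le\sum\alpha_j^2\varsigma_j^2$, where the $\varsigma_j=\langle V_j,a_j/\|a_j\|\rangle$ are independent standard normals. (Use any unit vector if $a_j=0$.) The square root of this bound is $(\max_j\alpha_j)$-Lipschitz in $\varsigma$, so (G1) completes the proof. ∎

### Common Estimates

Put $\bar k=k+\ell$ and $H=e^\ell=2dNT$. The constants $C$ below do not depend on $c_1$ or $C_0$. We choose $c_1$ first and then $C_0$. With $c=1/C_0$, Assumption 3 gives

$$\frac{\eta\bar k}{mK}\le\frac{c\lambda}{\beta},\qquad\frac{\ell\eta^2T}{m}\le c,\qquad\eta\chi\le c\sqrt\lambda,\qquad\eta m(\chi+\ell)(m\varepsilon+\beta)\le c.\tag{6}$$

In particular $\eta\chi\beta\le c$. Assumption 3 and smoothness also give

$$\frac1{N\varepsilon}\le\min\{\varepsilon,1/\beta\}\le\sqrt\lambda,\qquad\|b_i^t\|\le\tfrac12\beta\mu d^{3/2}\le\varepsilon\lambda.\tag{7}$$

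The seminorm $p$ is a maximum of $N+1$ seminorms from Lemma 2. By (G1), $\gamma_q^2\le C\bar k$ for $2\le q\le20\ell$. When applying Lemma 3, we reveal the sample indices of a round first and then its directions one at a time.

The matrices $P^{t,s}$ multiply over consecutive time intervals. Their absolute row sums are therefore at most $2\cdot2^{-\lfloor(t-s)/\chi\rfloor}$. Their absolute column sums are at most $2$. Hence the row sums and the spectral norm are both at most $\rho_{t-s}$, where

$$\rho_r=2\cdot2^{-\lfloor r/\chi\rfloor/2},\qquad\sum_r\rho_r\le7\chi,\qquad\sum_r\rho_r^2\le14\chi.\tag{8}$$

Since $\|\xi_i^t\|\le d$, every vector in (4), and also $w^t$, has norm at most $CH$. Moreover $1/\varepsilon\le1/\lambda\le H$. Each quantity whose expectation we estimate through Lemma 4 is bounded by $CH^2$. The failure event of that lemma thus contributes at most $CH^{-8}\le C\lambda$.

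Finally, suppose $x=y+M$ with $p(M)\le1/2$, and let $h=\nabla D_a(x)$. Convexity gives $s_{D_a}(h)\le4\omega_a+\langle h,x\rangle<\infty$. Also $\langle h,x\rangle\le\|h\|\|y\|+\frac12|h|_a$. Rearranging,

$$|h|_a\le8\omega_a+2(1+\|y\|)\|h\|.\tag{9}$$

### Proof of Lemma 4

*Step 1: the event.* By (6)–(8), $\|e_i^t\|\le14\eta\chi\le\theta$. With $q=20\ell\le20T$, Lemma 3(b) gives

$$\|p(M^t)\|_{L^q}^2\le\frac{C\bar k\eta^2T}{mK}\le Cc,\qquad\|p(\zeta_i^t)\|_{L^q}^2\le\frac{C\bar k\eta^2(\chi+\ell)}K\le Cc\lambda.$$

For large $C_0$, Markov's inequality shows that each bound $p(M^t)\le1/8$ and $p(\zeta_i^t)\le\theta$ fails with probability at most $H^{-20}$.

Let $\mathbb E_s$ denote expectation given the rounds before $s$. Define

$$Z^t=-\frac\eta m\sum_{s<t}\sum_j(g_j^s-\mathbb E_sg_j^s),\qquad R_t=\max\Big\{1,\max_{s\le t}\|w^s\|\Big\},$$

$$\Xi^t=\sum_{s<t}\Big\langle\frac{w^{s+1}}{R_{s+1}},\;Z^{s+1}-Z^s+M^{s+1}-M^s\Big\rangle.$$

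The vector $w^{s+1}$ is determined before round $s$, so $\Xi$ is a martingale.

The vector $Z^t$ is a sum of at most $mT$ martingale differences of norm at most $2\eta/m$. A Euclidean martingale with increments bounded by $\alpha_j$ has norm exceeding $x$ with probability at most $2\exp(-x^2/(2\sum\alpha_j^2))$ (Pinelis 1994). This applies to $Z^t$ and to the $Z$-part of $\Xi^t$.

The $M$-part of $\Xi^t$ has at most $mKT$ differences. Each is conditionally sub-exponential with scale $C\eta/(mK)$, because the one-dimensional marginals of a direction are sub-Gaussian with an absolute constant. Bernstein's inequality applies to this part. Since $\eta\le\eta^2T$, all these bounds together give

$$\mathbb P\big(\|Z^t\|>1\text{ or }|\Xi^t|>1\big)\le6\exp\Big(-\frac{m}{C\eta^2T}\Big)\le6H^{-20}.$$

By a union bound, all the preceding estimates hold for every $t$ and $i$ with probability at least $1-H^{-10}$. We work on this event.

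*Step 2: a pathwise inequality.* Define $r^t$ by $y^t=-w^t+Z^t+r^t$. Then $r^0=-u$. At most $o$ indices lie outside $\mathcal R$, so

$$\sum_{s<T}\|r^{s+1}-r^s\|\le\frac1\varepsilon\Big(\|\nabla F_S(u)\|+\frac{2o}N+\varepsilon\lambda\Big)\le C\sqrt A.$$

Put $R=R_T+\sqrt A$ and $\pi^t=M^t+Z^t+r^t$. Then $\|y^t\|\le CR$.

For any $x$ with $\Phi(x)\le4\bar\omega$, convexity gives

$$\langle h_a^s,x\rangle\le D_a(x)-D_a(x_i^s-u)+\langle h_a^s,x_i^s-u\rangle.$$

Sum over $s<t$ and $a\in\mathcal R$ with weight $\eta/N$, and take the supremum over $x$. We obtain

$$s_\Phi(w^t)+\Lambda^t\le4A+I_1+I_2,\tag{10}$$

where

$$I_1=\sum_{s<t}\langle w^{s+1}-w^s,\pi^s-w^s\rangle,\qquad I_2=\frac\eta N\sum_{s<t}\sum_{a=(i,j)\in\mathcal R}\langle h_a^s,e_i^s+\zeta_i^s\rangle.$$

In particular, $s_\Phi(w^t)$ is finite. Summation by parts gives

$$I_1=-\tfrac12\|w^t\|^2+\tfrac12\sum_{s<t}\|w^{s+1}-w^s\|^2+\langle w^t,\pi^t\rangle-\sum_{s<t}\langle w^{s+1},\pi^{s+1}-\pi^s\rangle.$$

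By (3), the second term is at most $\eta\beta\Lambda^t\le\Lambda^t/4$. The third is at most $\frac18s_\Phi(w^t)+C\sqrt A\,R$.

In the last sum, $r$ contributes at most $C\sqrt A\,R$ in absolute value. The contribution of $M+Z$ is $\sum_{s<t}R_{s+1}(\Xi^{s+1}-\Xi^s)$. By Abel summation its absolute value is at most $2R_T$, since $R_s$ is nondecreasing and $|\Xi^s|\le1$.

For $I_2$, inequality (9) gives $|h_a^s|_a\le8\omega_a+CR\|h_a^s\|$, and $p(e_i^s+\zeta_i^s)\le2\theta$. By Cauchy–Schwarz and (3),

$$I_2\le16A+C\theta R\sqrt{\beta\Lambda^t/\varepsilon}\le16A+\tfrac14\Lambda^t+Cc_1^2R^2.$$

*Step 3: conclusion.* Substituting into (10), we have for every $t\le T$

$$\|w^t\|^2+s_\Phi(w^t)+\Lambda^t\le C\big(A+\sqrt A\,R+c_1^2R^2\big).$$

Maximizing over $t$ gives $R^2\le C(A+\sqrt A\,R+c_1^2R^2)$. For $c_1$ small enough, this forces $R\le C\sqrt A$. The lemma follows. ∎

### Proof of Lemma 5

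Obtain $\mathcal R$ from $\mathcal R_0$ by removing the changed index, if present. Apply Lemma 4 to both runs with this set. Write $\delta$ for the difference between the runs. For $a=(i,j)$, put

$$\Delta_a^s=\nabla f(x_i^s;z_a)-\nabla f(x_i'^s;z_a'),\qquad V=\max_{t\le T}\mathbb E\|\delta y^t\|^2,$$

$$U_t=\frac\eta N\sum_{s<t}\sum_a\mathbb E\|\Delta_a^s\|^2=\frac\eta m\sum_{s<t}\sum_i\mathbb E\|\delta g_i^s\|^2.$$

Expand $\|\delta y^{s+1}\|^2$, average over the sampled indices, and use (7). This gives

$$\mathbb E\|\delta y^t\|^2\le-\frac{2\eta}N\sum_{s<t}\sum_a\mathbb E\langle\Delta_a^s,\delta y^s\rangle+2\eta U_t+4\lambda\sqrt V+8\lambda.$$

For $a\in\mathcal R$, co-coercivity states that $\langle\Delta_a^s,\delta x_i^s\rangle\ge\|\Delta_a^s\|^2/\beta$. By (4),

$$-\langle\Delta_a^s,\delta y^s\rangle\le-\|\Delta_a^s\|^2/\beta+\langle\Delta_a^s,\delta M^s+\delta e_i^s+\delta\zeta_i^s\rangle.$$

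For each of the at most $o$ other indices, the left side is at most $-\|\Delta_a^s\|^2/\beta+4/\beta+2\|\delta y^s\|$. Using (7) and $\eta\beta\le1/4$, we obtain

$$\mathbb E\|\delta y^t\|^2+\frac{3U_t}{2\beta}\le2(I_M+I_e+I_\zeta)+CA\big(\sqrt{\lambda V}+\lambda\big).\tag{11}$$

Here $I_M=\frac\eta N\sum_{s<t}\sum_{a\in\mathcal R}\mathbb E\langle\Delta_a^s,\delta M^s\rangle$. The terms $I_e$ and $I_\zeta$ are defined in the same way, with $\delta e_i^s$ and $\delta\zeta_i^s$ in place of $\delta M^s$.

*The common noise.* Lemma 3(a) and (6) give

$$\mathbb Ep(\delta M^t)^2\le\frac{C\bar k\eta}{mK}U_t\le\frac{C\lambda U_t}\beta.\tag{12}$$

For $a\in\mathcal R$ we have $\Delta_a^s=h_a^s-h_a'^s$, which is determined before round $s$. Since $\delta M$ is a martingale, we may replace $\delta M^s$ by $\delta M^t$ in $I_M$. Lemma 4 then gives

$$I_M=\mathbb E\langle w^t-w'^t,\delta M^t\rangle\le CA\,\mathbb Ep(\delta M^t)+C\lambda\le CA\sqrt{\lambda U_t/\beta}+C\lambda.$$

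*The Euclidean disagreement.* Young's convolution inequality, (7) and (8) give

$$\Big(\frac\eta m\sum_{s<t}\sum_i\mathbb E\|\delta e_i^s\|^2\Big)^{1/2}\le7\eta\chi\big(\sqrt{U_t}+2\lambda\big).$$

By Cauchy–Schwarz, $I_e\le7\eta\chi(2U_t+\lambda^2)\le U_t/(4\beta)+\lambda$.

*The local noise.* Let $\Omega_i^s=\frac1n\sum_{j:\,a=(i,j)\in\mathcal R}\big(|h_a^s|_a+|h_a'^s|_a\big)$. On the two events of Lemma 4, inequality (9) gives $|h_a^s|_a\le8\omega_a+C\sqrt A\,\|h_a^s\|$, and likewise for the primed run. Hence, on these events,

$$\frac\eta m\sum_{s<t}\sum_i(\Omega_i^s)^2\le\frac{Cm\bar\omega^2}\varepsilon+CA\beta(\Lambda^t+\Lambda'^t)\le CA^2(m\varepsilon+\beta).$$

Since $\sum_i(P_{ij}^{s,r})^2\le\rho_{s-r}^2$, Lemma 3(a) gives

$$\frac\eta m\sum_{s<t}\sum_i\mathbb Ep(\delta\zeta_i^s)^2\le\frac{C\bar k\eta^2\chi}KU_t\le C\eta m\chi\,\frac{\lambda U_t}\beta.$$

The random sum defining $I_\zeta$ is at most $\frac\eta m\sum_{s,i}\Omega_i^s\,p(\delta\zeta_i^s)$. Cauchy–Schwarz and the last inequality in (6) therefore give $I_\zeta\le CA\sqrt{\lambda U_t/\beta}+C\lambda$.

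Substituting the three estimates into (11),

$$\mathbb E\|\delta y^t\|^2+U_t/\beta\le CA\Big(\sqrt{\lambda U_t/\beta}+\sqrt{\lambda V}+\lambda\Big).$$

Let $E=V+U_T/\beta$. Applying this inequality at $t=T$ and at a time attaining $V$ gives $E\le CA(\sqrt{\lambda E}+\lambda)$. Hence $E\le CA^2\lambda$. This proves the first claim, and (12) gives the second. ∎

### Proof of Theorem 6

*Step 1: moments of $A$.* The summands of $\bar\omega$ are independent, lie in $[0,\varepsilon]$, and have total mean at most $11\varepsilon$. Thus $\mathbb E\bar\omega^2\le132\varepsilon^2$.

By Markov's inequality, $o-1$ is a sum of independent Bernoulli variables with total mean at most $11$. Thus $\mathbb Eo^4\le C$.

Independence, bounded gradients and (2) give $\mathbb E\|\nabla F_S(u)\|^4\le C(\varepsilon^4+N^{-2})\le C\varepsilon^4$. Therefore $\mathbb EA^2\le C$.

In Steps 2 and 3 the datasets are fixed, and $\mathbb E_{\rm alg}$ averages over the algorithm.

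*Step 2: the training loss.* Apply Lemma 4 with $\mathcal R=\mathcal R_0$. On its event, the indices in $\mathcal R_0$ contribute $\varepsilon\Lambda^T\le CA\varepsilon$ to the average in (13) below. For the other indices, convexity, (3) and (9) give

$$D_a(x_i^t-u)\le\langle h_a^t,x_i^t-u\rangle\le4\omega_a+C\sqrt A.$$

There are at most $o\le\sqrt A$ such indices, and $1/N\le\varepsilon$. Hence

$$\frac1{TN}\sum_{t<T}\sum_{a=(i,j)}\mathbb E_{\rm alg}D_a(x_i^t-u)\le\frac4N\sum_a\omega_a+CA\varepsilon.\tag{13}$$

*Step 3: changing the sample and the client.* Fix a client $b$, a time $t$ and an index $a=(i,j)$. Let $S'$ replace $z_a$ by an arbitrary $z_a'$. Put $x=x_i^t-u$, $x'=x_b'^t-u$ and $h'=\nabla D_a(x')$.

By (4), $x'-x=-\delta y^t+\psi$, where $\psi=-\delta M^t+e_b'^t+\zeta_b'^t-e_i^t-\zeta_i^t$. On the two events used in Lemma 5,

$$p(\psi)\le p(\delta M^t)+4\theta\le1.$$

On these events, convexity and (9) give

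$$D_a(x')\le D_a(x)+\|h'\|\|\delta y^t\|+p(\psi)\big(8\omega_a+C\sqrt A\,\|h'\|\big).$$

Since $\|h'\|^2\le2\beta D_a(x')$, Young's inequality gives

$$D_a(x')\le2D_a(x)+16\omega_a+C\beta\big(\|\delta y^t\|^2+A\,p(\psi)^2\big).$$

On the same events, $p(\psi)^2\le C(p(\delta M^t)+\lambda)$. Lemma 5 and $\beta\lambda=\varepsilon$ now yield

$$\mathbb E_{\rm alg}D_a(x_b'^t-u)\le2\,\mathbb E_{\rm alg}D_a(x_i^t-u)+16\omega_a+CA^2\varepsilon.\tag{14}$$

*Step 4: averaging over the data.* Let $D_F$ and $D_S$ be the population and empirical averages of $D_z$. Average (14) over $a$, $t$ and the data. By (13), Step 1 and Lemma 2, the right side becomes at most $C\varepsilon$. We use two choices of $z_a'$.

If $z_a'$ is an independent copy of $z_a$, then $S'$ has the law of $S$ and is independent of $z_a$. The left side becomes $\frac1T\sum_t\mathbb ED_F(x_b^t-u)$. If $z_a'=z_a$, it becomes $\frac1T\sum_t\mathbb ED_S(x_b^t-u)$.

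These bounds hold for every client $b$. By convexity, every output $\hat x$ in the theorem satisfies

$$\mathbb ED_F(\hat x-u)+\mathbb ED_S(\hat x-u)\le C\varepsilon,$$

and both terms are nonnegative.

It remains to restore the linear parts. Given $S$, the vectors $M^t$ and $\zeta_b^t$ have mean zero. So (4) and Lemma 4 give $\|\mathbb E_{\rm alg}\hat x-u\|\le C\sqrt A$. Since $\|\nabla F(u)\|\le3\varepsilon$ and $\|\nabla F_S(u)\|\le\varepsilon\sqrt A$,

$$|\mathbb E\langle\nabla F(u),\hat x-u\rangle|+|\mathbb E\langle\nabla F_S(u),\hat x-u\rangle|\le C\varepsilon.$$

Finally, $\mathbb EF_S(u)=F(u)$. Both $\mathbb EF(\hat x)$ and $\mathbb EF_S(\hat x)$ therefore lie within $C\varepsilon$ of $F(u)$, and $F(u)\le F^*+2\varepsilon$. ∎

### Proof of Theorem 8

*The problems.* Write $\bar x$ for the first $k$ coordinates of $x$. Let $\psi(r)=\alpha r^2/2$ for $r\le2$ and $\psi(r)=\alpha(2r-2)$ for $r>2$. For $\vartheta\in\{\pm k^{-1/2}\}^k$, set

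$$f(x;z)=\psi(\|\bar x\|)-\langle z,\bar x\rangle,\qquad z=\alpha\vartheta+\xi\,\mathbf 1_{\|\xi\|\le1/2},\qquad\xi\sim\mathcal N\Big(0,\frac{I_k}{16k}\Big).$$

These losses are convex and $1$-smooth, with Lipschitz constant at most $3\alpha+1/2\le1$.

We have $F(x)-F^*=\frac\alpha2\|\bar x-\vartheta\|^2$ when $\|\bar x\|\le2$. By convexity, $F(x)-F^*\ge\frac\alpha2\min\{1,\|\bar x-\vartheta\|^2\}$ everywhere. Thus $\operatorname{dist}(0,\mathcal C)=1-\sqrt{2\varepsilon/\alpha}\in[1/2,1]$.

A random $k$-dimensional subspace almost surely projects onto all of the first $k$ coordinates. So the intrinsic dimension is at most $k$.

*The information.* Each query reveals one linear measurement of one sample. Orthonormalize the successive measurements of each sample and discard the redundant ones. At most $Q'=\min\{Q,kN\}$ measurements remain.

First omit the truncation of $\xi$. Given the past, a measurement along a unit vector $q$ has law $\mathcal N(\alpha\langle\vartheta,q\rangle,1/(16k))$. Flipping $\vartheta_j$ changes this law by Kullback–Leibler divergence $32\alpha^2q_j^2$. By the chain rule, the divergence between the two transcripts, averaged over $j$, is at most $32\alpha^2Q'/k\le1/2$.

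By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$. For uniformly random $\vartheta$, the output therefore has the wrong sign on an expected fraction at least $1/4$ of the $k$ coordinates.

The informative queries touch at most $Q'$ samples, and $\mathbb P(\|\xi\|>1/2)\le e^{-k/2}$. Restoring the truncation changes the transcript with probability at most $Q'e^{-k/2}$. This is at most $1/8$ by the lower bound on $k$, so the expected fraction of wrong signs remains at least $1/8$.

That fraction is at most $\min\{1,\|\bar x-\vartheta\|^2\}$. The excess risk averaged over $\vartheta$ is thus at least $\alpha/16$, and some $\vartheta$ attains this bound. ∎
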